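\documentclass[final,10pt,journal,letterpaper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[compress]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Price of Fault Tolerance in Contracts Without Fines\\ for Effort-Averse Gaussian Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central planner pays $n$ identical effort-averse sensors to measure a variable that it never observes. Farokhi, Shames, and Cantoni showed that a quadratic contract buys a target effort at cost and makes that effort a dominant strategy, so that the incentive survives faults in other sensors. Their contract levies unbounded fines. This paper asks what the same guarantee costs when payments must be non-negative. The noises are independent and Gaussian, the cost of effort satisfies a curvature condition, and up to $t$ sensors may send arbitrary values, chosen without seeing the other measurements. Among contracts whose fault-free expected payments are bounded in the measured variable, one that keeps the target effort exactly dominant exists if and only if $n\geq 2\lfloor t/2\rfloor+3$. However large $n$ is, and even when no fault occurs, it must pay each sensor at least $\lambda(z^2-1)$ in expectation. Here $\lambda$ is the marginal cost of log-precision and $z$ is the largest zero of the Hermite polynomial of degree $\lfloor t/2\rfloor+3$. For fixed $t$, the least worst-case budget per sensor converges, as $n$ grows, to the value of a scalar moment problem. For costs that are convex in precision, this value grows like $2\lambda t$. For such costs, it equals the larger of the Hermite bound and the cost of effort when $t\leq1$ or $t\equiv2,3\pmod 4$, and for every $t$ if the cost is also sufficiently steep.
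\end{abstract}

\section{Introduction}
Operators of crowd-sensing schemes face two practical constraints. They can pay participants but can rarely fine them, and some of the participating devices are miscalibrated, broken, or compromised. Both constraints matter when the quality of a measurement depends on hidden effort. With no ground truth, a sensor can only be judged against other sensors, and any of those might be faulty.

Farokhi, Shames, and Cantoni~\cite{FSC} proposed paying each sensor a constant minus a multiple of the squared distance between its measurement and the average. This buys a target effort for exactly its cost. It also makes that effort a dominant strategy, which is the basis for the robustness to faults and cyber attacks noted in~\cite{FSC}. The compensation in their model is declared to be non-negative, but the quadratic contract is unbounded below. It is therefore natural to ask whether non-negative payments can keep effort dominant in the presence of $t$ faulty sensors and, if so, for what budget.

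This paper answers the question for identical sensors with independent Gaussian noises, under the assumptions of Section~\ref{sec:problem}. As in~\cite{FSC}, sensors that are not faulty choose only their effort, and dominance is exact. First, a suitable contract exists if and only if $n\geq2\lfloor t/2\rfloor+3$. Second, every such contract pays each sensor at least
\begin{align}\label{eqn:intro}
\lambda\big(z_{\lfloor t/2\rfloor+3}^2-1\big)\geq(t+1)\lambda
\end{align}
in expectation, where $z_K$ is the largest zero of the $K$th probabilists' Hermite polynomial and $\lambda$ is the marginal cost of log-precision. Third, the limit of the least budget per sensor, for fixed $t$ and $n\rightarrow\infty$, is determined. If the cost is convex in precision and steep enough, the limit is the left side of~\eqref{eqn:intro} or the cost of the effort, whichever is larger. Steepness is not needed when $t\leq1$ or $t\equiv2,3\pmod4$. The contracts that approach the limit do so whatever the faulty sensors send, with the payments to those sensors counted in the budget.

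Two faulty sensors among a million might be expected to be harmless. The bound~\eqref{eqn:intro} shows otherwise, since it does not improve with $n$. The reason is as follows. An offset in the measurement of one sensor cannot be distinguished from the opposite offset in all the others. Up to order $t$ in its size, the effect of that common offset is a linear combination of the effects of offsets in $t$ sensors at a time. Immunity to $t$ faults therefore forces the expected reward to imitate a quadratic up to order $t+2$, and a non-negative reward can only do so by being large. Either constraint alone is cheap. When cost is proportional to precision, faults alone cost nothing in the limit and the absence of fines alone doubles the budget. Together they multiply it by a factor asymptotic to $2t$.

Contracts without fines are studied in economics under the name of limited liability~\cite{Sappington,Innes}. A familiar principle there is to concentrate the reward on the outcome that is most indicative of effort. The case $t\leq1$ of~\eqref{eqn:intro} is an instance of that principle and is not claimed as new. In~\cite{PW} and~\cite{Wu}, an agent with limited liability is paid to acquire information, and the payment may depend on an outcome or state that is later observed. In~\cite{ZS}, tournaments provide non-negative payments without ground truth, with effort sustained as an equilibrium. These studies do not require the effort to remain optimal when the behaviour of other agents changes.

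Mechanisms that tolerate a bounded number of faulty players were formulated in~\cite{Eliaz} for social choice problems. In~\cite{FSC2}, robust estimators such as the median deter misreporting by sensors that wish to bias an estimate. In~\cite{SYZ}, peer prediction is protected against an adversary that controls a fraction of the crowd. In~\cite{BNW}, the cost of procuring verifiable work in the presence of Byzantine participants is investigated. None of these concerns the budget needed to make a hidden, continuous effort dominant.

The closest work to this paper is~\cite{FSC}, together with that of Cai, Daskalakis, and Papadimitriou~\cite{CDP}, who obtain dominant efforts at cost for a broad class of regression estimators. Both use quadratic payments that are unbounded below, and both need only the variance of the noise. Here the noise is Gaussian, but the form of the contract is left free. When every contributor may fabricate data, dominant-strategy implementation fails in the market of~\cite{CCK}. The present setting lies in between, as only $t$ reports are arbitrary. The proofs use classical tools, namely Gauss quadrature and Chebyshev's extremal characterization of the largest zero~\cite{Szego}, $U$-statistics~\cite{Hoeffding}, and functions with no low-degree parity components, which are familiar from the study of approximate degree~\cite{BT}.

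The remainder of the paper is organized as follows. Section~\ref{sec:problem} defines fault-tolerant contracts. Section~\ref{sec:results} settles their existence and their budget. Section~\ref{sec:example} evaluates the budget for two cost functions, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}
A central planner engages $n\geq2$ sensors to measure an unknown $x\in\R$. Some of them may be faulty, and the others are called sound. A sound sensor $i$ chooses a hidden effort $a_i\geq0$ and reports
\begin{align*}
y_i=x+w_i,
\end{align*}
where $w_i$ has zero mean and variance $\eta(a_i)$. The mapping $\eta$ is continuous and strictly decreasing. The sensor receives $p_i=\pi_i(y_1,\dots,y_n)$ and maximizes $\alpha\E\{p_i\}-f(a_i)$, where $\alpha>0$ and $f$ is the cost of effort. Apart from the faults, this is the symmetric contract game of~\cite{FSC}.

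\begin{assumption}\label{asm:noise}
The noises of the sound sensors are independent and Gaussian. At most $t$ sensors are faulty. Their identities and reports are arbitrary and may depend on $x$, but not on the noises of the sound sensors.
\end{assumption}

The planner wishes to induce an effort $a^*>0$. Without faults, the average of the reports then has mean squared error $\eta(a^*)/n$. The unit of measurement is chosen so that $\eta(a^*)=1$. It is convenient to let a sensor choose its variance $s$ from $\mathcal{S}=\eta(\R_{\geq0})$, at the cost
\begin{align*}
c(s)=f(\eta^{-1}(s))/\alpha .
\end{align*}
The set $\mathcal{S}$ is a bounded interval with $1$ in its interior and with largest element $\bar s=\eta(0)$.

\begin{assumption}\label{asm:cost}
The derivative $c'(1)=-\lambda$ exists and is negative, and there is $\theta>0$ such that
\begin{align*}
c(s)\geq c(1)-\lambda(s-1)+\theta(s-1)^2,\quad\forall s\in\mathcal{S}.
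\end{align*}
\end{assumption}

Assumption~\ref{asm:cost} says that $a^*$ is a non-degenerate best response to the quadratic contract. In the original units, $\lambda=-f'(a^*)\eta(a^*)/(\alpha\eta'(a^*))$. The cost is called \emph{convex in precision} if $\tau\mapsto c(1/\tau)$ is convex. In that case
\begin{align}\label{eqn:convex}
c(1/\tau)\geq c(1)+\lambda(\tau-1),
\end{align}
which gives the inequality in Assumption~\ref{asm:cost} with $\theta=\lambda/\bar s$. Both assumptions are in force throughout.

\begin{definition}[Contract Without Fines]\label{def:contract}
A contract without fines is a measurable mapping $\pi:\R^n\rightarrow\R^n_{\geq0}$ whose expected payments, when all sensors are sound and exert zero effort, are bounded in $x$.
\end{definition}

The boundedness holds for any contract that depends only on differences of reports and has finite expected payments.

\begin{definition}[Fault Tolerance]\label{def:tolerant}
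A contract is $t$-fault-tolerant if, for every $x$, every set of at most $t$ faulty sensors, all values of their reports, and every sound sensor $i$:
\begin{enumerate}
\item the effort $a^*$ maximizes the expected pay-off of sensor $i$, whatever the efforts of the other sound sensors;
\item that pay-off is non-negative when all sound sensors exert $a^*$.
\end{enumerate}
\end{definition}

These are the dominance and \textit{ex ante} individual rationality properties of~\cite{FSC}, required in the presence of faults. In the contracts constructed below, $a^*$ is the unique maximizer.

\begin{definition}[Budget]
The budget of a contract is the supremum of $\sum_{i=1}^n\E\{p_i\}$ over $x$ and over all faults allowed by Assumption~\ref{asm:noise}, when the sound sensors exert $a^*$. Its infimum over all $t$-fault-tolerant contracts without fines is denoted by $B_{n,t}\in[0,\infty]$.
\end{definition}

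\begin{remark}[Fines Make Faults Cheap]\label{rem:fines}
Suppose that negative payments are allowed, and let $\hat x_{-i}$ be the median of the other reports. Under $p_i=\delta-\lambda(y_i-\hat x_{-i})^2$, a sound sensor expects $\delta-\lambda s-\lambda\E\{(\hat x_{-i}-x)^2\}$, so $a^*$ is dominant. For fixed $t$, the last term vanishes as $n\rightarrow\infty$, uniformly over the faults. A budget of $c(1)+o(1)$ per sensor therefore suffices.
\end{remark}

In what follows,
\begin{align*}
m=\lfloor t/2\rfloor+1,\qquad K=m+2,
\end{align*}
so that $2m$ is the least even integer exceeding $t$. The vector of ones is $\one$, the variable $Z$ is standard Gaussian, and $\phi_s$ is the density of $\sqrt sZ$. The monic Hermite polynomials, orthogonal with respect to $\phi_1$, are $H_0=1$, $H_1=w$, $H_2=w^2-1$, and so on. The largest zero of $H_K$ is $z_K$.

\section{Compensation Without Fines}\label{sec:results}
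Fix a contract without fines and a sensor $i$. For $\xi\in\R^n$ and $\mathbf{s}\in(0,\bar s)^n$, let
\begin{align*}
F(\xi,\mathbf{s})=\int\pi_i(y)\prod_{j=1}^n\phi_{s_j}(y_j-\xi_j)\dd y .
\end{align*}
The density in this integral, and each of its derivatives, is bounded by a constant times $\prod_j\phi_{\bar s}(y_j-x)$. The constant is locally uniform in $(\xi-x\one,\mathbf{s})$, also for complex $\xi$. By Definition~\ref{def:contract}, $F$ is therefore smooth, and entire in $\xi$. Moreover, each derivative of $F(\cdot,\one)$ is bounded on any set within a bounded distance of the line $\R\one$. With $\partial_j=\partial/\partial\xi_j$, the heat equation gives $\partial F/\partial s_j=\partial_j^2F/2$. Define
\begin{align*}
G(\xi)=\partial_i^2F(\xi,\one)+2\lambda .
\end{align*}
Both negative results rest on the following identities.

\begin{proposition}\label{prop:flat}
For a $t$-fault-tolerant contract without fines and every $x\in\R$:
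\begin{enumerate}
\item[(a)] $\partial^{\mathbf{k}}G(x\one)=0$ for each multi-index $\mathbf{k}$ that has $k_i=0$ and at most $t$ odd entries;
\item[(b)] $\partial_i^kG(x\one)=0$ for $0\leq k\leq t$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $T$ be the set of odd positions of $\mathbf{k}$ and let the sensors in $T$ be faulty. Integrate the dominance inequality over their reports, taken to be independent Gaussians with means $\xi_j$ and unit variances. It follows that $s_i=1$ maximizes $F(\xi,\mathbf{s})-c(s_i)$ whenever $\xi_j=x$ for all $j\notin T$. The first-order condition is $\partial_i^2F+2\lambda=0$. This holds identically in $\xi_j$ for $j\in T$, and in $s_j$ near $1$ for $j\notin T\cup\{i\}$. Differentiating it $k_j$ times in each such $\xi_j$ and $k_j/2$ times in each such $s_j$ proves~(a).

For (b), write $\partial_i=\sum_j\partial_j-\sum_{j\neq i}\partial_j$ and expand the $k$th power. Each term is a multiple of $(\mathrm{d}/\mathrm{d}x)^l[\partial^{\mathbf{k}}G(x\one)]$ with $k_i=0$ and $|\mathbf{k}|\leq t$. It vanishes by~(a).
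\end{IEEEproof}

Contracts are constructed from functions of the differences $d\in\R^M$ between the report of a sensor and those of $M$ others. Let $D$ denote differentiation in the direction $\one$. A \emph{kernel} is a measurable function $\kappa:\R^M\rightarrow\R$ that has a locally Lipschitz derivative along every line parallel to $\one$, such that $\kappa$ and $D^2\kappa$ have polynomial growth. A function on $\R^M$ is \emph{null} if it is a finite sum of measurable functions of polynomial growth, each of which is odd in more than $t$ of its coordinates separately.

Given $\sigma^2\geq2M$, let $\zeta$ be a zero-mean Gaussian vector with covariance $\sigma^2I-\one\one^\top$, independent of everything else, and put
\begin{align*}
\tilde\kappa(d)=\E\{\kappa(d+\zeta)\}.
\end{align*}
For an ordered $M$-tuple $J$ of distinct sensors other than $i$, consider the payment $\tilde\kappa(y_i\one-y_J)$ to a sound sensor $i$ with variance $s$. Its expectation is
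\begin{align*}
\Phi(s)=\E\{\kappa(Y)\},\qquad Y=y_i\one-y_J+\zeta .
\end{align*}
The purpose of $\zeta$ is to cancel, at the target effort, the correlation that $w_i$ creates among the differences.

\begin{proposition}\label{prop:kernel}
For all faults and all efforts of the other sensors, $\Phi'(s)=\E\{D^2\kappa(Y)\}/2$. If $D^2\kappa+2\lambda$ is null, then $\Phi'(1)=-\lambda$. Furthermore, for every measurable $h$ of polynomial growth,
\begin{align}\label{eqn:second}
\bigg|\frac{\mathrm{d}}{\mathrm{d}s}\E\{h(Y)\}\bigg|\leq\frac{2M}{\sigma^2}\sqrt{\E\{h(Y)^2\}}.
\end{align}
\end{proposition}

\begin{IEEEproof}
The vector $Y$ is Gaussian with covariance
\begin{align*}
\Sigma=\sigma^2I+(s-1)\one\one^\top+\mathrm{diag}(s_j)_{j\in J}\succeq(\sigma^2/2)I,
\end{align*}
where $s_j=0$ for faulty $j$. Its mean vanishes in the sound coordinates. Its density $p$ satisfies $\partial p/\partial s=D^2p/2$, and two integrations by parts give the formula for $\Phi'$. At $s=1$, the coordinates of $Y$ are independent and all but at most $t$ of them are symmetric about zero. Each summand of a null function is odd in one of the symmetric coordinates, so it has zero mean. Finally, $D^2p/p$ evaluated at $Y$ has the law of $(\one^\top\Sigma^{-1}\one)H_2(Z)$, and $\one^\top\Sigma^{-1}\one\leq2M/\sigma^2$. The Cauchy--Schwarz inequality gives~\eqref{eqn:second}.
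\end{IEEEproof}

A kernel with a prescribed bounded second derivative $h$ is
\begin{align*}
\I h(d)=\int_0^{\mu(d)}v\,h(d-v\one)\dd v,
\end{align*}
where $\mu(d)$ is the median of the entries of $d$. Indeed, $\mu$ is a coordinate along each line parallel to $\one$, and $\I h$ is the solution of $D^2\I h=h$ that vanishes with its derivative at $\mu=0$. Write $\|\cdot\|$ for the supremum norm. If $h\geq h_0>0$ on the part of such a line where $|\mu|>R$, then
\begin{align}\label{eqn:growth}
\I h\geq\tfrac12h_0\max\{|\mu|-R,0\}^2-\|h\|R|\mu|
\end{align}
on the whole line. Existence can now be settled.

\begin{proposition}[Required Number of Sensors]\label{prop:existence}
A $t$-fault-tolerant contract without fines exists if and only if $n\geq2\lfloor t/2\rfloor+3$.
\end{proposition}

\begin{IEEEproof}
The condition is $n-1\geq2m$. Suppose that it holds. Take $M=2m$ and
\begin{align*}
h(d)=-2\lambda+4\lambda\prod_{j=1}^{2m}\operatorname{sgn}(d_j).
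\end{align*}
Then $h+2\lambda$ is null. Let $R(d)=\max_jd_j-\min_jd_j$, which is constant along lines parallel to $\one$. If $|\mu|>R$, all entries of $d$ have the same sign, so $h=2\lambda$. By~\eqref{eqn:growth}, $\I h\geq-CR^2$ for a constant $C$. Put $\kappa=\I h+CR^2+c_0$ with $c_0=\max\{c(1),0\}$, and pay sensor $i$ the amount $\tilde\kappa(y_i\one-y_J)$ for any fixed tuple $J$ of other sensors. This payment is at least $c_0$. By Proposition~\ref{prop:kernel}, $\Phi'(1)=-\lambda$ and $|\Phi''|\leq6\lambda M/\sigma^2$, which is at most $\theta$ for large $\sigma$. Assumption~\ref{asm:cost} then shows that $s=1$ is the unique maximizer of $\Phi-c$.

Conversely, suppose that $n-1<2m$ and that such a contract exists. Let $u(x,r)$ be the value of $G$ at $\xi_i=x$ and $\xi_j=x+r$, $j\neq i$. A multi-index of even order on $n-1$ positions has an even number of odd entries, hence at most $2m-2\leq t$ of them. By Proposition~\ref{prop:flat}(a), all even-order derivatives of the entire function $u(x,\cdot)$ vanish at zero, so it is odd. Let $F_x(r)$ be the value of $F(\cdot,\one)$ at $\xi_i=x+r$ and $\xi_j=x$, $j\neq i$. Then $F_x''(r)=-2\lambda+u(x+r,-r)$, and so, for $v>0$,
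\begin{align*}
0\leq{}&F_x(v)+F_x(-v)\\
={}&2F_x(0)-2\lambda v^2\\
&+\int_0^v(v-r)\big[u(x-r,r)-u(x+r,r)\big]\dd r .
\end{align*}
Average this over $x\in[-N,N]$. Since $u$ is bounded on $\R\times[0,v]$, the average of the integral tends to zero as $N\rightarrow\infty$. Hence $\sup_xF_x(0)\geq\lambda v^2$ for every $v$, which contradicts the boundedness of $F_x(0)$.
\end{IEEEproof}

\begin{remark}[Parity]
Two sensors are not enough even without faults, while three already tolerate one fault. More generally, $n-2$ faults, which leave each sound sensor with a single unidentified sound partner, can be tolerated if and only if $n$ is odd.
\end{remark}

Proposition~\ref{prop:existence} makes no claim about the budget, which is governed by a scalar problem. For an even non-negative Borel measure $\nu$ on $\R$, let
\begin{align*}
\Psi_\nu(s)&=\int\phi_s(w)\,\nu(\mathrm{d}w),\\
\Delta_\nu(s)&=[\Psi_\nu(1)-c(1)]-[\Psi_\nu(s)-c(s)].
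\end{align*}
The same notation is used for a function $g$, identified with $g(w)\dd w$. Thus $\Psi_g(s)$ is the expected value of a reward $g(w_i)$ based on the true error. Call $\nu$ \emph{feasible} if $\Psi_\nu(\bar s)<\infty$ and
\begin{align}
&\Delta_\nu\geq0\text{ on }\mathcal{S},\qquad\Psi_\nu(1)\geq c(1),\label{eqn:ic}\\
&\Psi_\nu^{(k)}(1)=0,\qquad2\leq k\leq m.\label{eqn:moments}
\end{align}
Let $V_t$ be the infimum of $\Psi_\nu(1)$ over all feasible $\nu$. It is non-decreasing in $t$. Note that~\eqref{eqn:ic} implies $\Psi_\nu'(1)=-\lambda$ and that
\begin{align}\label{eqn:hermite}
\Psi_\nu^{(k)}(1)=2^{-k}\int H_{2k}\,\phi_1\dd\nu .
\end{align}

Let $Q[h]=\sum_{j=1}^K\omega_jh(x_j)$ be the Gauss quadrature rule for $\E\{h(Z)\}$, whose nodes $x_j$ are the zeros of $H_K$. Its weights are positive and symmetric, it is exact for polynomials of degree at most $2K-1$, and $Q[h]\leq\E\{h(Z)\}$ for every polynomial with $h^{(2K)}\geq0$; see~\cite{Szego}.

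\begin{proposition}[Budget Requirement Under Faults]\label{prop:lower}
Consider a $t$-fault-tolerant contract without fines, for any $n$. If all sensors are sound and exert $a^*$, then, for every $x$ and $i$,
\begin{align*}
\E\{p_i\}\geq V_t\geq\lambda(z_K^2-1)\geq(t+1)\lambda .
\end{align*}
In particular, $B_{n,t}\geq nV_t$.
\end{proposition}

\begin{IEEEproof}
Let $g$ be the even part of $w\mapsto\E\{p_i\,|\,w_i=w\}$. Then $g\geq0$, and $\Psi_g(s)$ is the expected payment to sensor $i$ when it alone changes its variance to $s$. Definition~\ref{def:tolerant} gives~\eqref{eqn:ic}. For $2\leq k\leq m$, Proposition~\ref{prop:flat}(b) gives
\begin{align*}
\Psi_g^{(k)}(1)=2^{-k}\partial_i^{2k-2}G(x\one)=0,
\end{align*}
because $2k-2\leq t$. So $g$ is feasible, and the first inequality follows.

Next, let $\nu$ be feasible and put $V=\Psi_\nu(1)$. For every even polynomial $P$ of degree at most $2m$,
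\begin{align}\label{eqn:imitate}
\int P\phi_1\dd\nu=\E\{(V+\lambda-\lambda Z^2)P(Z)\},
\end{align}
since the two sides agree on $H_0,H_2,\dots,H_{2m}$ by~\eqref{eqn:moments} and~\eqref{eqn:hermite}. Take $P=q^2$, where $q(w)=H_K(w)/(w^2-z_K^2)$ has degree $m$. By orthogonality,
\begin{align*}
\E\{(Z^2-z_K^2)q(Z)^2\}=\E\{H_K(Z)q(Z)\}=0.
\end{align*}
The right side of~\eqref{eqn:imitate} is thus $(V+\lambda-\lambda z_K^2)\E\{q(Z)^2\}$, while the left side is non-negative. This proves the second inequality.

Finally, $z_K^2\geq Q[w^{2m+2}]/Q[w^{2m}]=2m+1\geq t+2$.
\end{IEEEproof}

\begin{remark}[Small Faults Suffice]
The proof only uses faulty sensors that behave like sound ones except for an arbitrarily small calibration offset. Proposition~\ref{prop:tight} shows that, for large $n$, arbitrary faults cost no more per sensor than these.
\end{remark}

The next result gives conditions under which the Hermite bound is the value of the scalar problem.

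\begin{proposition}\label{prop:value}
Let the cost be convex in precision. Then
\begin{align}\label{eqn:value}
V_t=\max\{c(1),\lambda(z_K^2-1)\}
\end{align}
if $t\leq1$ or $t\equiv2,3\pmod4$. The same holds for every $t$ if, for all $\tau\geq1$ with $1/\tau\in\mathcal{S}$,
\begin{align}\label{eqn:steep}
c(1/\tau)\geq c(1)+\lambda\big[\tau-1+7\sqrt\tau(\tau-1)^2\big].
\end{align}
\end{proposition}

\begin{IEEEproof}
Write $z=z_K$. Let $\nu$ place the mass $\lambda\omega_j(z^2-x_j^2)/\phi_1(x_j)\geq0$ at each node $x_j$. By~\eqref{eqn:hermite} and the exactness of $Q$, it satisfies~\eqref{eqn:moments} and $\Psi_\nu(1)=\lambda(z^2-1)$. Adding a multiple of Lebesgue measure raises $\Psi_\nu$ by a constant. It therefore suffices to prove $\Delta_\nu\geq0$. Put
\begin{align*}
\psi(\tau)=\frac{\Psi_\nu(1/\tau)}{\lambda}=\sqrt\tau\,Q\big[(z^2-w^2)e^{(1-\tau)w^2/2}\big].
\end{align*}
By~\eqref{eqn:convex}, $\Delta_\nu(1/\tau)\geq0$ whenever
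\begin{align}\label{eqn:tangent}
\psi(\tau)\leq z^2-2+\tau .
\end{align}
If $t\leq1$, then $K=3$ and $\psi(\tau)=2\sqrt\tau$, so~\eqref{eqn:tangent} holds. Assume henceforth that $K\geq4$.

First, let $\tau\leq1$. By the Cauchy--Schwarz inequality, the ratio $Q[w^{2k+2}]/Q[w^{2k}]$ is non-decreasing in $k$, and it equals $3$ at $k=1$. Hence, for $k\geq1$,
\begin{align*}
Q[(z^2-w^2)w^{2k}]&\leq(z^2-3)Q[w^{2k}]\\
&\leq(z^2-3)\E\{Z^{2k}\}.
\end{align*}
For $k=0$, the left side is $(z^2-3)+2$. Expanding the exponential gives $\psi(\tau)\leq z^2-3+2\sqrt\tau$, which implies~\eqref{eqn:tangent}.

Now let $\tau>1$. Put $v=(\tau-1)/2$ and $e(r)=\exp(-vr)$. List the squares of the nodes as $r_1\leq\dots\leq r_K=z^2$, so that $H_K(w)^2=\prod_j(w^2-r_j)$. Let $P$ be the polynomial of degree at most $K-2$ that interpolates $e$ at $r_1,\dots,r_{K-1}$, with multiplicities. In terms of the divided difference $\Gamma(r)=e[r_1,\dots,r_{K-1},r]$,
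\begin{align*}
(z^2-w^2)\big(P(w^2)-e(w^2)\big)=\Gamma(w^2)H_K(w)^2 .
\end{align*}
The rule $Q$ annihilates the right side and is exact for $(z^2-w^2)P(w^2)$. Also, $\sqrt\tau\,\E\{(z^2-Z^2)e(Z^2)\}=z^2-1/\tau$. Consequently,
\begin{align}\label{eqn:remainder}
\psi(\tau)=z^2-1/\tau+\sqrt\tau\,\E\{\Gamma(Z^2)H_K(Z)^2\}.
\end{align}
The sign of $\Gamma$ is $(-1)^{K-1}$. If $t\equiv2,3\pmod4$, then $K$ is even, and~\eqref{eqn:tangent} follows from $-1/\tau\leq\tau-2$.

It remains to treat odd $K\geq5$ under~\eqref{eqn:steep}. Here $r_1=0$ and $r_2=r_3>0$. The Genocchi--Hermite formula~\cite{deBoor} gives
\begin{align*}
\Gamma(r)&=\int\exp\bigg(-u_1r-\sum_{j=2}^{K-1}u_jr_j\bigg)\dd u\\
&\leq\frac{v^2}{2\,r\,r_4\cdots r_{K-1}},
\end{align*}
where the integral is over $u\geq0$ with $\sum_ju_j\leq v$, and the bound keeps only the constraint $u_2+u_3\leq v$. By quadrature, $\E\{H_K(Z)^2/Z^2\}=\omega r_2\cdots r_K$, where $\omega=(K-1)!!/K!!$ is the weight of the node at zero. Therefore,
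\begin{align*}
\E\{\Gamma(Z^2)H_K(Z)^2\}\leq(\tau-1)^2\,\omega z^2r_2^2/8 .
\end{align*}
Wallis' inequality gives $\omega\leq\sqrt{\pi/(2K)}$, and Gershgorin's theorem for the Hermite recurrence gives $z^2\leq4K$. The polynomial $H_K(w)/w$ is proportional to
\begin{align*}
1-\frac{K-1}{6}w^2+\frac{(K-1)(K-3)}{120}w^4-\cdots .
\end{align*}
So the positive nodes satisfy $\sum x_j^{-2}=(K-1)/6$ and $\sum x_j^{-4}=(K-1)(K+2)/90$. The ratio of these sums, $15/(K+2)$, is at least $r_2$. Hence $\omega z^2r_2^2/8\leq142\sqrt K/(K+2)^2<7$. Now~\eqref{eqn:remainder} and~\eqref{eqn:steep} give $\Delta_\nu(1/\tau)\geq0$.
\end{IEEEproof}

It remains to show that a planner who does not know $x$ can approach $V_t$. Two intermediate results are needed. The first replaces measures by polynomials.

\begin{proposition}\label{prop:poly}
The value $V_t$ is finite. For every $\epsilon>0$, there are a feasible polynomial $g$ of degree at least four and $\theta'>0$ such that $c(1)<\Psi_g(1)<V_t+\epsilon$ and $\Delta_g(s)\geq\theta'(s-1)^2$ on $\mathcal{S}$.
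\end{proposition}

\begin{IEEEproof}
Recall that $\Psi_{H_{2k}}(s)=(2k-1)!!\,(s-1)^k$. Let $g_0=C_0-\lambda w^2+\delta H_{2m+2}$. For small $\delta>0$, Assumption~\ref{asm:cost} gives $\Delta_{g_0}\geq\theta(s-1)^2/2$. For large $C_0$, also $g_0\geq\delta(1+w^{2m+2})/2$ and $\Psi_{g_0}(1)>c(1)$. So $g_0$ is feasible.

Take a feasible $\nu$ with $\Psi_\nu(1)<V_t+\epsilon$, and approximate it in three steps. First, delete the mass outside $[-R,R]$ and move the mass of $(-1/R,1/R)$ symmetrically to $\pm1/R$. This does not increase $\Psi_\nu(s)$ for any $s$. Second, convolve with a narrow, even, smooth probability density of compact support, to obtain a continuous function $g_1\geq0$ of compact support. The change in $\Psi$ is uniformly small on $\mathcal{S}$, because $\phi_s$ is Lipschitz on $|w|\geq1/(2R)$, uniformly in $s$. Third, every continuous function of compact support is a limit of polynomials in the norm $\sup_we^{-w^2/(8\bar s)}|\cdot|$; see~\cite{Lubinsky}. Approximate $\sqrt{g_1}$ by an even polynomial in this norm and square it. The result differs from $g_1$ by at most $o(1)e^{w^2/(4\bar s)}$, so the change in $\Psi$ is again uniformly small. In each step, dominated convergence also controls the derivatives of $\Psi$ near $s=1$.

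This yields even polynomials $P_j\geq0$ for which $e_j=\Psi_{P_j}-\Psi_\nu$ satisfies $\limsup_j\sup_{\mathcal{S}}e_j\leq0$ and tends to zero, with its first $m+1$ derivatives, uniformly near $1$. Add to $P_j$ a combination of $H_2,\dots,H_{2m}$ with coefficients $o(1)$, so that $e_j^{(k)}(1)=0$ for $1\leq k\leq m$. These convergence properties persist, and now $P_j\geq-o(1)(1+w^{2m})$. Taylor's theorem near $1$ and the bound on $\sup_{\mathcal{S}}e_j$ elsewhere give
\begin{align*}
\Delta_{P_j}(s)=\Delta_\nu(s)+e_j(1)-e_j(s)\geq-o(1)(s-1)^2 .
\end{align*}
The polynomial $g=(1-\delta')P_j+\delta'g_0$ has all the required properties if $\delta'>0$ is small and then $j$ is large.
\end{IEEEproof}

The second result stops faulty sensors from draining the budget. It cuts a kernel off at large distances without changing the marginal incentive at the target effort. Let $d_{(1)}\leq\dots\leq d_{(M)}$ be the ordered entries of $d$ and, for $\ell\geq1$, let
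\begin{align*}
\rho(d)=\ell+d_{(M-t)}-d_{(t+1)} .
\end{align*}
Then $D\rho=0$, and $\rho-\ell$ is at most the range of any $M-t$ entries of $d$. Fix a smooth $\chi:\R\rightarrow[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$.

\begin{proposition}\label{prop:local}
Let $M\geq7t+2$, let $h:\R^M\rightarrow\R$ be bounded and measurable, and let $A\in\R$. There are constants $b\geq2$ and $C$ such that, for each $\ell\geq1$, some kernel $\kappa$ has the following properties:
\begin{enumerate}
\item[(a)] $D^2\kappa-h$ is null, is bounded by $C$, and vanishes where $\max_j|d_j|<\ell$;
\item[(b)] $|\kappa|\leq C\rho^2$, and $\kappa=0$ where $|\mu|\geq2b\rho$;
\item[(c)] $\kappa=\chi(\mu/(b\rho))(\I h+A)$ where $\rho<3\ell$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The cutoff creates an error in the second derivative. Sign changes move this error to configurations in which the other reports are widely spread, where it can be repaired with a smaller error.

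For $S\subseteq\{1,\dots,M\}$, the average of $\prod_{j\in S}\varepsilon_j$ over the sign vectors $\varepsilon$ with exactly $l$ negative entries is a polynomial in $l$ of degree at most $|S|$, equal to one at $l=0$. Lagrange extrapolation from $l=3t+1,\dots,4t+1$ to $l=0$ thus gives real weights $\gamma_\varepsilon$ such that
\begin{align}\label{eqn:weights}
\sum_\varepsilon\gamma_\varepsilon\prod_{j\in S}\varepsilon_j=1\quad\text{whenever }|S|\leq t .
\end{align}
Each $\varepsilon$ with $\gamma_\varepsilon\neq0$ has at least $3t+1$ entries of each sign. Define $\mathcal{R}e(d)=\sum_\varepsilon\gamma_\varepsilon e(\varepsilon_1d_1,\dots,\varepsilon_Md_M)$ and $W=\sum_\varepsilon|\gamma_\varepsilon|$. A bounded function $e$ is a sum of bounded functions $e_S$ that are odd in the coordinates in $S$ and even in the others. By~\eqref{eqn:weights}, $\mathcal{R}e_S=e_S$ for $|S|\leq t$, and $\mathcal{R}e_S$ is a multiple of $e_S$ for every $S$. So $\mathcal{R}e-e$ is null.

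For $b\geq2$, consider the sets
\begin{align*}
\Omega&=\{d:|\mu|\geq b\rho\},\\
\Xi&=\{d:d_{(t+1)}\leq-\ell,\ d_{(M-t)}\geq\ell\}.
\end{align*}
On $\Omega$, the $M-2t$ central entries have one sign and magnitude at least $\ell$. Each of the sign changes above flips at least $t+1$ of them and keeps at least $t+1$, so it maps $\Omega$ into $\Xi$. Hence $\mathcal{R}$ maps functions supported on $\Omega$ to functions supported on $\Xi$. Note also that $|\mu|\leq\rho$ and $\rho\geq3\ell$ on $\Xi$.

Below, $\chi$ and its derivatives are evaluated at $\mu/(b\rho)$. For bounded $e$, the product rule gives $D^2(\chi\I e)=e-\mathcal{E}e$, where
\begin{align*}
\mathcal{E}e=(1-\chi)e-\frac{2\chi'D\I e}{b\rho}-\frac{\chi''\I e}{b^2\rho^2}
\end{align*}
is supported on $\Omega$. If $e$ is supported on $\Xi$, then $(1-\chi)e=0$, $|D\I e|\leq\rho\|e\|$, and $|\I e|\leq\rho|\mu|\|e\|$. In that case $\|\mathcal{E}e\|\leq C_\chi\|e\|/b$, with $C_\chi=2\|\chi'\|+2\|\chi''\|$. Choose $b=\max\{2,2WC_\chi\}$. Then $\mathcal{R}\mathcal{E}$ has norm at most $1/2$ on the bounded measurable functions supported on $\Xi$.

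Let $\kappa_0=\chi\cdot(\I h+A)$. Since $|D\I h|\leq|\mu|\|h\|$, $|\I h|\leq\mu^2\|h\|/2$, and $\rho\geq1$, the function $e_0=h-D^2\kappa_0$ is bounded independently of $\ell$. It is supported on $\Omega$. The equation
\begin{align*}
e=\mathcal{R}(e_0+\mathcal{E}e)
\end{align*}
therefore has a solution supported on $\Xi$ with $\|e\|\leq2W\|e_0\|$. Put $\kappa=\kappa_0+\chi\I e$. Then
\begin{align*}
D^2\kappa-h=\mathcal{R}(e_0+\mathcal{E}e)-(e_0+\mathcal{E}e).
\end{align*}
This function is null, bounded independently of $\ell$, and supported on $\Omega\cup\Xi$, which proves~(a). Part~(b) follows from the cutoff. A line on which $\rho<3\ell$ does not meet $\Xi$, so $\I e=0$ on it, which proves~(c).
\end{IEEEproof}

The lower bound in Proposition~\ref{prop:lower} can now be shown to be tight for large groups of sensors.

\begin{proposition}[Least Budget]\label{prop:tight}
For every $t\geq0$,
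\begin{align*}
\lim_{n\rightarrow\infty}B_{n,t}/n=V_t .
\end{align*}
\end{proposition}

\begin{IEEEproof}
Only the upper bound is needed. Fix $\epsilon>0$, take $g$ and $\theta'$ from Proposition~\ref{prop:poly}, and choose $\delta>0$ with $4\delta<\min\{\epsilon,\Psi_g(1)-c(1)\}$. Fix $M\geq\max\{7t+2,\deg g\}$ and $\sigma^2=2M$. A kernel is built first, and it is then averaged over tuples of sensors.

\emph{A polynomial second derivative.}
Expand $g''=\sum_jq_jH_j$, where $q_j=\E\{g^{(j+2)}(Z)\}/j!$. Since $g$ is even and $\Psi_g^{(k)}(1)=2^{-k}\E\{g^{(2k)}(Z)\}$, it follows that $q_0=-2\lambda$ and that every other non-zero $q_j$ has an even index $j\geq2m>t$. The last non-zero coefficient, $q_N$ with $N=\deg g-2$, is positive. Put
\begin{align*}
h_\infty(d)=\sum_{j=0}^Nq_jd_1\cdots d_j .
\end{align*}
If $J$ contains no faulty sensor, then $Y=w_i\one+X$, where $X=\zeta-w_J$ is a zero-mean Gaussian vector whose off-diagonal covariances all equal $-1$. Wick's formula gives $\E\{\prod_{l\leq j}(w+X_l)\}=H_j(w)$. Hence, whatever the efforts of the sensors in $J$,
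\begin{align}\label{eqn:unbiased}
\E\{h_\infty(w\one+X)\}=g''(w),
\end{align}
and so $\E\{h_\infty(Y)\}=2\Psi_g'(s)$.

\emph{Clipping.}
Let $h_L(d)$ be $h_\infty$ evaluated after each $d_j$ is clipped to $[-L,L]$. Then $h_L$ is bounded and $h_L+2\lambda$ is null. The functions $h_L$ share a polynomial bound and agree with $h_\infty$ on $[-L,L]^M$. Thus $\E\{(h_L-h_\infty)(Y)^2\}\rightarrow0$ as $L\rightarrow\infty$ for sound tuples, uniformly over all efforts.

From here on, $X$ is taken at the target efforts. The function $g_L(w)=\E\{\I h_L(w\one+X)\}$ is even. By~\eqref{eqn:unbiased}, $g_L''\rightarrow g''$ locally uniformly, under a common polynomial bound. If $v$ is the clipped value of $w$, then the clipped value of $w+X_j$ is within $|X_j|$ of $v$. So
\begin{align*}
g_L''(w)\geq q_Nv^N-C_1(1+|v|^{N-1}),
\end{align*}
with $C_1$ independent of $L$. Choose $w_0>0$ such that this bound is positive for $|v|\geq w_0$ and $g'(w_0)>0$. For large $L$, the function $g_L$ is then increasing on $[w_0,\infty)$. On $[-w_0,w_0]$, the function $g_L-g_L(0)+g(0)$ converges uniformly to $g\geq0$. Hence, for every large $L$, there is a constant $A$ with
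\begin{align}\label{eqn:nominal}
g_L+A\geq0,\qquad|\E\{g_L(Z)\}+A-\Psi_g(1)|<\delta .
\end{align}
For large $L$, moreover, $h_L$ equals the positive constant $\sum_jq_jL^j$ wherever all entries of $d$ exceed $L$ or all are below $-L$.

\emph{Cutting off.}
Let $\kappa$ be the kernel of Proposition~\ref{prop:local} for $h_L$, $A$, and $\ell$. Then $D^2\kappa+2\lambda$ is null and bounded. By Proposition~\ref{prop:kernel}, $\Phi'(1)=-\lambda$ and $\Phi''$ is bounded, uniformly over all tuples, faults, and efforts. Apply~\eqref{eqn:second} to $D^2\kappa-h_\infty$ and use Proposition~\ref{prop:local}(a). If $L$ is large and then $\ell$ is large, this gives
\begin{align}\label{eqn:close}
|\Phi''-\Psi_g''|\leq\theta'/2\quad\text{on }\mathcal{S}
\end{align}
for sound tuples and all efforts. Fix such an $L$.

Consider $\hat g(w)=\E\{\kappa(w\one+X)\}$ as $\ell\rightarrow\infty$. The event $\max_j|X_j|>\sqrt\ell$ has exponentially small probability. By Proposition~\ref{prop:local}(b), its contribution to $\hat g(w)$ is $o(1)$, uniformly in $w$. So is its contribution to $g_L(w)+A$ for $|w|\leq\ell$. Outside this event, $\rho<3\ell$ and Proposition~\ref{prop:local}(c) applies. If $|w|\leq\ell$, it gives $\kappa=\I h_L+A$. If $|w|>\ell$, it gives $\kappa\geq0$ for large $\ell$, by~\eqref{eqn:growth} with $R=L+2\sqrt\ell$. Also, $\|\hat g\|=O(\ell^2)$, and $\hat g$ vanishes at infinity. In view of~\eqref{eqn:nominal}, $\ell$ can be fixed so that~\eqref{eqn:close} holds and
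\begin{align}\label{eqn:hatg}
-\delta\leq\inf\hat g\leq0,\qquad|\E\{\hat g(Z)\}-\Psi_g(1)|\leq2\delta .
\end{align}

\emph{The contract.}
Let $U_i(v)$ be the average of $\tilde\kappa(v\one-y_J)$ over all ordered $M$-tuples $J$ of distinct sensors other than $i$, and set
\begin{align}\label{eqn:contract}
\pi_i(y)=U_i(y_i)-\inf_{v\in\R}U_i(v)\geq0 .
\end{align}
This depends only on differences of reports and grows at most quadratically, so it is a contract without fines. The quantity $\rho(\zeta-y_J)-\ell$ is at most the range of the sound entries of $\zeta-y_J$. Proposition~\ref{prop:local}(b) therefore gives
\begin{align}\label{eqn:envelope}
\E\Big\{\sup_v|\tilde\kappa(v\one-y_J)|\Big\}\leq C_2,
\end{align}
with $C_2$ independent of $n$, $x$, the faults, and the efforts.

The infimum in~\eqref{eqn:contract} does not involve $y_i$. A sound sensor thus maximizes $\bar\Phi-c$, where $\bar\Phi$ is the average of $\Phi$ over the tuples. The fraction of tuples that contain a faulty sensor is at most $tM/(n-1)$. By~\eqref{eqn:close}, $|\bar\Phi''-\Psi_g''|\leq\theta'$ for large $n$, while $\bar\Phi'(1)=\Psi_g'(1)$ exactly. Hence
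\begin{align*}
[\bar\Phi(1)-c(1)]-[\bar\Phi(s)-c(s)]\geq\theta'(s-1)^2/2,
\end{align*}
so $a^*$ is the unique best response for all faults and efforts.

Finally, let the sound sensors exert $a^*$. By Proposition~\ref{prop:local}(b) and dominated convergence, $v\mapsto\tilde\kappa((x+v)\one-y_J)$ belongs to the separable Banach space $C_0(\R)$. For a sound tuple, it is an integrable random element with mean $\hat g$. Following Hoeffding~\cite{Hoeffding}, write its average over the sound tuples as an average, over orderings of the sound sensors other than $i$, of means over disjoint blocks of size $M$. Means of independent, identically distributed, integrable elements of a separable Banach space converge in $L^1$~\cite{LT}. Together with~\eqref{eqn:envelope} for the remaining tuples, this gives
\begin{align*}
\E\{\|U_i(x+\cdot)-\hat g\|\}\rightarrow0
\end{align*}
as $n\rightarrow\infty$, uniformly over $x$ and the faults. The expected payment to a sound sensor thus converges to $\E\{\hat g(Z)\}-\inf\hat g$. By~\eqref{eqn:hatg}, it is eventually within $4\delta$ of $\Psi_g(1)$, and so lies between $c(1)$ and $V_t+2\epsilon$. By~\eqref{eqn:envelope}, a faulty sensor expects at most $2C_2$. The contract is therefore $t$-fault-tolerant for large $n$, and its budget is at most $n(V_t+2\epsilon)+2tC_2$. Since $\epsilon$ is arbitrary, the result follows.
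\end{IEEEproof}

\begin{corollary}[Price per Fault]\label{cor:linear}
If the cost is convex in precision, then $\lim_{n\rightarrow\infty}B_{n,t}/n=(2+o(1))\lambda t$ as $t\rightarrow\infty$.
\end{corollary}

\begin{IEEEproof}
One of $t$ and $t+2$ is congruent to $2$ or $3$ modulo $4$. Propositions~\ref{prop:lower} and~\ref{prop:value} and the monotonicity of $V_t$ give
\begin{align*}
\lambda(z_K^2-1)\leq V_t\leq\max\{c(1),\lambda(z_{K+1}^2-1)\}.
\end{align*}
Since $z_K^2/K\rightarrow4$~\cite{Szego}, the claim follows from Proposition~\ref{prop:tight}.
\end{IEEEproof}

\section{Numerical Example}\label{sec:example}
Suppose first that each sensor averages samples that are bought at a fixed price, so that its cost is proportional to its precision. Then $\lambda=c(1)$, and the contract of~\cite{FSC} has a fault-free budget of $n\lambda$. Without fines, this budget must be multiplied by at least $z_K^2-1$. Table~\ref{tab:price} lists these factors, the first three of which are $2$, $2+\sqrt6$, and $4+\sqrt{10}$. By Propositions~\ref{prop:value} and~\ref{prop:tight}, they are the exact limits for $t\in\{0,1,2,3,6,7,10,11\}$. For large $n$, tolerating the first fault adds nothing to the budget per sensor, while tolerating the second more than doubles it.

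\begin{table}[t]
\centering
\caption{The Hermite factor, and the limiting ratio of the least budget to the cost of effort for the exponential cost with $\beta=14$.}
\label{tab:price}
\begin{tabular}{cccc}
\hline
$t$ & $K$ & $z_K^2-1$ & $\beta(z_K^2-1)$\\
\hline
0, 1 & 3 & 2.00 & 28.0\\
2, 3 & 4 & 4.45 & 62.3\\
4, 5 & 5 & 7.16 & 100.3\\
6, 7 & 6 & 10.05 & 140.7\\
8, 9 & 7 & 13.07 & 182.9\\
10, 11 & 8 & 16.18 & 226.5\\
\hline
\end{tabular}
\end{table}

The shape of the reward also changes. For $t\leq1$, the optimal measure in Proposition~\ref{prop:value} is a single prize for zero error. For $t\in\{2,3\}$, it consists of two prizes, for errors of $\pm(3-\sqrt6)^{1/2}\approx\pm0.74$ standard deviations. An exactly correct measurement then earns nothing.

Next, consider the example of~\cite{FSC}, in which $f(a)=\exp(\vartheta a)$ and $\eta(a)=\varrho/(\varrho+a)$ before normalization. With $\beta=\vartheta(\varrho+a^*)$, the cost is $c(1/\tau)=c(1)e^{\beta(\tau-1)}$, which is convex in precision, and $\lambda=\beta c(1)$. For $v=\tau-1\geq0$ and $\beta\geq14$,
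\begin{align*}
\frac{e^{\beta v}-1}{\beta}\geq v+\frac{\beta v^2}{2}+\frac{\beta^2v^3}{6}\geq v+7v^2\sqrt{1+v},
\end{align*}
so~\eqref{eqn:steep} holds. The limiting ratio of the least budget to the cost of effort is then $\beta(z_K^2-1)$ for every $t$. The last column of Table~\ref{tab:price} shows it for $\vartheta=\varrho=1$ and $a^*=13$.

\section{Conclusions and Future Work}\label{sec:conclusions}
For identical sensors with Gaussian noise, and under Assumptions~\ref{asm:noise} and~\ref{asm:cost}, a contract without fines can keep effort dominant against $t$ faults exactly when $n\geq2\lfloor t/2\rfloor+3$. The required payment per sensor grows at least linearly in $t$, however many sensors are recruited. Its limit for large $n$ is the value of a scalar moment problem, which is given by~\eqref{eqn:value} under the conditions of Proposition~\ref{prop:value}. The lower bound concerns exact dominance, and the upper bound is asymptotic in $n$ with no rate. Future work could quantify the savings from approximate dominance, determine the least budget for small $n$, and allow sound sensors to alter their reports.

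\end{document}
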